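# The Trade-off between Link Smoothness and First-Step Accuracy in Discrete-Outcome Index Models with a Generated Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax rate is derived for the index coefficients of a model in which a discrete outcome depends, through an unknown link, on a linear index and a scalar generated regressor. The first step is only assumed to be independent of the sample and to have sup-norm error at most a known $w_n$. Let the outcome take $J+1$ values, and let the link have $\kappa$ derivatives in the generated regressor, each with $\kappa+5$ derivatives in the linear index. Under identification, design and rank conditions, the local minimax error around a smooth link has exact order $n^{-1/2}+w_n^{\min\{\kappa,J\}}$. The upper bound comes from a sum of residuals with balancing weights, and the lower bound holds even when the link is known. The rank conditions are verified, at correlated normal errors, for ordered choice with $J$ categories and nonparametric selection. There the customary first-step rate $n^{-1/4}$ is necessary for binary choice, while the threshold is $n^{-1/(2J)}$ whenever $\kappa\ge J$. We also obtain the minimax variance for first-step rates between consecutive thresholds, and answer an efficiency question of Escanciano, Jacho-Chávez and Lewbel for smooth, positive error densities.

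*Keywords:* Generated regressors; Index models; Sample selection; Higher-order orthogonality; Minimax rates; Semiparametric efficiency.

*JEL classification:* C13; C14; C35

## 1 Introduction

This paper determines how accurate a generated regressor must be if the coefficients of a discrete-outcome index model are to be estimated at rate $n^{-1/2}$. Let $\{R_i,X_i\}_{i=1}^n$ be independent and identically distributed (iid), where $R$ is the vector of indicators of an outcome with $J+1$ possible values. Suppose that

$$E[R|X]=m\big(X_1+Z^\top\theta,\;g(X)\big), \tag{1}$$

where the scalar $X_1$ and the vector $Z$ are parts of $X$, and both the link $m$ and the scalar function $g$ are unknown. In a selection model, $g$ is the propensity score, and the outcome records whether an individual is selected and, if so, which of $J$ categories is chosen. A first step supplies a function $\widehat g$ with $\|\widehat g-g\|_\infty\le w_n$.

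Escanciano, Jacho-Chávez and Lewbel (2014), EJL below, expand weighted sums of second-step residuals in such models. Their Assumptions 9 and 10(ii) propose a trade-off: if the link has $\kappa$ derivatives in $g$, then the first step should satisfy $w_n=o(n^{-1/(2\kappa)})$. This controls a Taylor remainder. The lower-order terms of the Taylor series are handled by a separate high-level condition on $\widehat g$, their Assumption 10(i). This leaves open whether smoothness of the link can by itself make up for a slow first step.

Our main result is that, under the identification, design, smoothness and rank conditions of Section 2, the local minimax error for $\theta$ has exact order

$$n^{-1/2}+w_n^{\min\{\kappa,J\}}. \tag{2}$$

For $\kappa\le J$, the rate proposed by EJL is therefore the right one. It suffices for asymptotically normal estimation with an arbitrary independent first step, and a rate of larger order than $n^{-1/(2\kappa)}$ rules out root-$n$ estimation. For $\kappa>J$, the additional derivatives do not improve the rate of any estimator.

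The role of $J$ has a simple explanation. The outcome probabilities have $J$ degrees of freedom. Removing the first-step error up to order $k$ uses $k$ of them, and one must be left to carry information about $\theta$. In the binary choice model with selection studied by EJL, $J=2$ and the trade-off stops at $n^{-1/4}$. With five ordered categories it continues to $n^{-1/10}$. We verify the rank conditions in these models at correlated normal errors. The estimator does not use normality.

We also find the smallest asymptotic variance when $w_n$ lies strictly between the orders $n^{-1/(2k)}$ and $n^{-1/(2k+2)}$. For $k=1$, the same calculation shows that the variance of the weighted estimator of EJL is the semiparametric efficiency bound. Their footnote 3 leaves this question open.

First-order theory for generated regressors is developed by Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016). The locally robust moments of Escanciano and Pérez-Izquierdo (2026) and Pan and Zhang (2024) allow general first steps but leave a quadratic remainder. This leads to the $n^{-1/4}$ requirement, which also appears in the sieve theory of Kim and Lee (2026). Cattaneo, Jansson and Ma (2019) weaken it by using the form of a least squares first step. The higher-order influence functions of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) do so by using smoothness of the nuisance functions. We use nothing about the first step except its accuracy, as in the framework of Balakrishnan, Kennedy and Wasserman (2023), and we measure accuracy in the sup-norm, as EJL do.

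The closest work concerns higher-order orthogonality. Projecting a score off the higher-order scores of Bhattacharyya (1946) is due to Small and McLeish (1989) and Waterman and Lindsay (1996). Mackey, Syrgkanis and Zadik (2018) show that orthogonality of order $k$ permits nuisance errors of order $o(n^{-1/(2k+2)})$. Bonhomme, Jochmans and Weidner (2024) combine these ideas when the conditional likelihood is known, and note that discrete outcomes limit the available order. Bonhomme, Jochmans, Newey and Weidner (2026) treat parametric moment conditions. In the partially linear model, Jin, Mackey and Syrgkanis (2025) obtain higher-order robustness for independent non-Gaussian treatment noise and rule it out for binary treatments.

Our estimator targets the same projected score. The difficulty is that the link is unknown and has only $\kappa$ derivatives in a regressor that is itself unobserved. The score of order $\kappa-1$ involves $\kappa-1$ of these derivatives. Even with $g$ known, the last of them cannot be estimated faster than $n^{-1/(2\kappa+1)}$ (Stone, 1982), which is slower than the general orthogonality theorems require. We remove the resulting bias with weights that balance the observed outcome on small cells, in the spirit of Athey, Imbens and Wager (2018). The main observation is that such weights exist, because on these cells polynomials in $\widehat g$ are strong instruments for polynomials in $g$.

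Section 2 gives the estimator, its expansion and the lower bounds. Section 3 applies them to ordered and binary choice with selection, and Section 4 concludes. Appendix A contains the proofs. Appendix B treats binary and continuous endogenous regressors.

## 2 An Expansion for Slow First Steps

Write $T(\theta):=X_1+Z^\top\theta$ for $\theta\in\Theta$, and let $(t,a)$ denote the two arguments of a link. We fix the law of $X$ and a reference point $(\theta_0,m_0,g_0)$, and set

$$W_0:=(T(\theta_0),g_0(X)),\qquad Z^\perp:=Z-E[Z|W_0].$$

Let $\mathcal K$ be a compact rectangle whose interior contains the closure of the set of values of $(T(\theta),g_0(X))$, $\theta\in\Theta$. For an integer $\kappa\ge1$, let $\mathcal M^\kappa$ be the class of maps $m$ from $\mathcal K$ to probability vectors in $\mathbb R^{J+1}$ whose derivatives

$$\partial_t^i\partial_a^jm,\qquad 0\le i\le\kappa+5,\quad 0\le j\le\kappa,$$

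are continuous and bounded by a fixed $M$. We write $|\cdot|$ for the Euclidean norm and $C$ for a generic constant.

Let $w_n\to0$ be a known positive sequence. The data satisfy (1) for some element of

$$\mathcal N_n:=\Big\{(\theta,m,g):\ m\in\mathcal M^\kappa,\ \ \|g-g_0\|_\infty\le w_n,\ \ |\theta-\theta_0|\vee\|m-m_0\|_\infty\le w_n+n^{-1/4}\Big\}.$$

A measurable function $\widehat g$ is *admissible* if $\|\widehat g-g\|_\infty\le w_n$. We treat it as nonrandom. By conditioning, this covers a first step that is computed from an independent sample and is admissible with probability tending to one. A fixed data generating process corresponds to $(\theta,m,g)=(\theta_0,m_0,g_0)$. The estimator does not use the reference point.

**Assumption 1** *The variables $X_1$, $Z$ and $g_0(X)$ are bounded, $\Theta$ is compact with $\theta_0$ in its interior, and $m_0\in\mathcal M^\kappa$. If $m_0(W_0)=m(T(\theta),g_0(X))$ a.s. for some $\theta\in\Theta$ and some continuous $m$, then $\theta=\theta_0$.*

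**Assumption 2** *The trimming set $\mathcal S$ is a finite union of half-open dyadic squares. On a neighborhood of its closure, $W_0$ has a Lebesgue density that is bounded and bounded away from zero.*

We next define the projected score. Fix $k\ge0$ and a point at which $m_0$ has positive entries. Let $s_k$ be the residual from projecting $\partial_tm_0$ on the span of $m_0,\partial_am_0,\dots,\partial_a^km_0$, in the inner product with matrix $\operatorname{diag}(m_0)^{-1}$. Put $q_k:=\operatorname{diag}(m_0)^{-1}s_k$ and $I_k:=q_k^\top s_k$. Then

$$q_k^\top\partial_a^jm_0=0\quad(0\le j\le k),\qquad q_k^\top\partial_tm_0=q_k^\top\operatorname{diag}(m_0)q_k=I_k. \tag{3}$$

Define

$$\Gamma_k(\mathcal S):=E\big[\mathbb I(W_0\in\mathcal S)\,I_k(W_0)\operatorname{Var}(Z|W_0)\big],$$

and let $\Gamma_k$ be the same expectation without the indicator.

**Assumption 3** *The integer $r$ satisfies $1\le r\le\kappa$, and $k:=r-1$. On the closure of $\mathcal S$, the entries of $m_0$ are positive and the vectors $m_0,\partial_am_0,\dots,\partial_a^km_0$ are linearly independent. The matrix $\Gamma_k(\mathcal S)$ is non-singular.*

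**Assumption 4** *The bandwidth $h=h_n$ is a power of $2$. With $\Lambda:=\log(1/h)$, it satisfies $h\to0$, $w_n/h\to0$ and $\sqrt n\,h^r\Lambda\ge1$.*

The last part of Assumption 1 is an identification condition. It does not require an exclusion restriction; see Escanciano, Jacho-Chávez and Lewbel (2016). Assumption 3 can hold only if $r\le J$, because $J+1$ independent vectors leave no residual. No smoothness is imposed on $g$, $\widehat g$ or $E[Z|W_0]$, and the dimension of $X$ is unrestricted.

The estimator uses two partitions of $\mathcal S$. Set $\ell:=r+5$ and

$$b:=h^{r/\ell},\qquad H:=(h^{2r}/b)^{1/(2r+1)},\qquad \tau_\eta:=\frac{\Lambda^2h^r}{\sqrt{b\eta}}\quad\text{for }\eta\in\{h,H\}, \tag{4}$$

where $b$ and $H$ are rounded down to powers of $2$. Let $\mathcal A_\eta$ be the partition of $\mathcal S$ into dyadic cells of width $b$ in $t$ and height $\eta$ in $a$. A cell $A$ with center $(t_A,a_A)$ has local coordinates $\xi_1:=(t-t_A)/b$ and $\xi_2:=(a-a_A)/\eta$. Let $p_A(t,a)$ be the vector of monomials $\xi_1^i\xi_2^j$ with $i\le3\ell$ and $j\le k$.

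Split the sample into two halves, of sizes $n_1$ and $n_2$. With $\widehat W(\theta):=(T(\theta),\widehat g(X))$, define the cell averages

$$\mathbb E_A[F]:=\frac1{n_1b\eta}\sum_{i\le n_1}\mathbb I(\widehat W_i(\theta)\in A)\,F_i,\qquad A\in\mathcal A_\eta .$$

Inside such averages, functions of $(t,a)$ are evaluated at $\widehat W(\theta)$ unless another argument is shown. The first three steps use the first half of the sample.

*Step 1 (pilot).* Let $(\bar\theta,\bar m)$ minimize $n_1^{-1}\sum_{i\le n_1}|R_i-m(\widehat W_i(\theta))|^2$ over $\Theta\times\mathcal M^\kappa$. Let $\bar q$ be $q_k$ computed from $\bar m$.

*Step 2 (residuals).* Consider pairs $(\theta,q)$ such that $|\theta-\bar\theta|\le b/\Lambda$ and, on each $A\in\mathcal A_H$, $q$ is an $\mathbb R^{J+1}$-valued polynomial in $t$ alone, of degree less than $\ell$. Let $(\widetilde\theta,\widehat q)$ minimize $\sup_{\mathcal S}|q-\bar q|$ subject to

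$$\big|\mathbb E_A\big[(p_A^\top,Z^\top)^\top\,q^\top R\big]\big|\le\tau_H\quad\text{for all }A\in\mathcal A_H. \tag{5}$$

From now on $\widehat W:=\widehat W(\widetilde\theta)$, and cell averages use $\widetilde\theta$.

*Step 3 (weights).* For each $A\in\mathcal A_h$, let $\widehat B_A$ be the matrix $B$ nearest to $\mathbb E_A[Zp_A^\top]\,\mathbb E_A[p_Ap_A^\top]^{-1}$ subject to

$$\big|\mathbb E_A\big[(Z-Bp_A)\,\xi_1^i\,R^\top\big]\big|\le\tau_h\quad\text{for }0\le i\le2\ell. \tag{6}$$

Put $\widehat\phi(X):=Z-\widehat B_Ap_A(\widehat W)$ if $\widehat W\in A$. Set $\widehat\phi$ and $\widehat q$ to zero if $\widehat W\notin\mathcal S$.

*Step 4 (update).* On the second half, compute

$$\widehat\Gamma:=-\frac1{n_2}\sum_{i>n_1}\widehat\phi(X_i)\,\{\partial_t\widehat q(\widehat W_i)^\top R_i\}\,Z_i^\top,\qquad \widehat\theta^{(1)}:=\widetilde\theta+\widehat\Gamma^{-1}\frac1{n_2}\sum_{i>n_1}\widehat\phi(X_i)\,\widehat q(\widehat W_i)^\top R_i .$$

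Exchange the two halves to obtain $\widehat\theta^{(2)}$, and let $\widehat\theta$ be the average of the two estimates. Minimization is up to an error of $1/n$, and $\widehat\theta:=\bar\theta$ if any step is undefined.

To see why this works, take $\theta$ as known and consider a cell of height $h$. If $q$ satisfied the orthogonality in (3) exactly at $a=a_A$, then $q^\top R$ would have conditional mean $O(h^r)$ for every admissible first step. Step 2 finds such a $q$ only up to an error $c$ of order about $H$. The conditional mean of $c^\top R$ is nearly a polynomial in the index and the unobserved $g$. Since $w_n=o(h)$, a small change in the least squares weights makes them orthogonal to all such polynomials. Those weights are infeasible, but they show that the observable constraints (6) can be met. Weights that meet the constraints leave a bias of order about $H\tau_h$, and (4) makes this product $o(h^r)$.

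**Theorem 2.1** *Let Assumptions 1–4 hold, and put $\psi_i:=\mathbb I(W_{0i}\in\mathcal S)\,Z_i^\perp\,q_k(W_{0i})^\top R_i$. Then, uniformly over $\mathcal N_n$ and admissible $\widehat g$, we have $\widehat\Gamma\to_P\Gamma_k(\mathcal S)$ and*

$$\widehat\theta-\theta=\Gamma_k(\mathcal S)^{-1}\frac1n\sum_{i=1}^n(\psi_i-E\psi_i)+o_P(n^{-1/2})+O_P(h^r).$$

*If $w_n=o(n^{-1/(2r)})$, then Assumption 4 is compatible with $\sqrt nh^r\to0$, and for any such bandwidth*

$$\sqrt n(\widehat\theta-\theta)\longrightarrow_dN\big(0,\Gamma_k(\mathcal S)^{-1}\big).$$

**Remark 2.1** *For $r=\kappa$, the rate condition is that of Assumption 10(ii) in EJL. There is no counterpart of their Assumption 10(i), and no entropy condition on $\widehat g$. In exchange we use an independent first step, the index restriction on the whole outcome distribution, the mixed derivatives in $\mathcal M^\kappa$, and Assumption 3.*

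**Remark 2.2** *Suppose $g$ is a propensity score of Hölder smoothness $s$, and $X$ has a density bounded above and away from zero on $[0,1]^p$. An independent sample of size proportional to $n$ gives $w_n\asymp(\log n/n)^{s/(2s+p)}$ (Stone, 1982). For $r\ge2$, the rate condition then holds as soon as $s>p/(2r-2)$.*

### 2.1 Lower Bounds and Efficiency

Let $\mathcal R_n$ be the infimum of the numbers $\rho$ for which some estimator $\check\theta$, a function of the sample and of $\widehat g$, satisfies

$$P(|\check\theta-\theta|>\rho)\le1/4\quad\text{for all }(\theta,m,g)\in\mathcal N_n\text{ and all admissible }\widehat g .$$

For lower bounds we place the reference link in the interior of the class.

**Assumption 5** *The law of $X$ has no atoms. On a neighborhood of $\mathcal K$, the link $m_0$ is an infinitely differentiable probability vector with positive entries. It satisfies the bounds defining $\mathcal M^\kappa$ with a constant smaller than $M$.*

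**Theorem 2.2** *Let Assumptions 1–3 and 5 hold with $r=\min\{\kappa,J\}$, and suppose that*

$$\det(m_0,\partial_am_0,\dots,\partial_a^Jm_0)\ne0\quad\text{on }\mathcal K. \tag{7}$$

*Then*

$$\mathcal R_n\asymp n^{-1/2}+w_n^{\min\{\kappa,J\}}.$$

*The lower bound continues to hold if the true link is revealed to the econometrician.*

Thus ignorance of the link costs nothing in rate. Within the root-$n$ range, a slower first step is paid for in variance. The matrices $\Gamma_k$ are nonincreasing in $k$, and the next result shows which one applies.

**Theorem 2.3** *Let Assumptions 1 and 5 hold. For some $k\ge0$, let $m_0,\dots,\partial_a^km_0$ be linearly independent on $\mathcal K$, let $\Gamma_k$ be non-singular, and let $\sqrt nw_n^k\to\infty$. Then, for every bounded continuous loss $\mathcal L\ge0$ with symmetric convex sublevel sets,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal N_n,\,\widehat g}\ E\,\mathcal L\big(\sqrt n(\check\theta-\theta)\big)\ \ge\ E\,\mathcal L\big(N(0,\Gamma_k^{-1})\big).$$

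*Suppose also that $k<\kappa$, that $\sqrt nw_n^{k+1}\to0$, and that $W_0$ has a continuous positive density on an open set of probability one. Then the limit exists and equality holds.*

## 3 Example: An Ordered Choice Model with Selection

For $J\ge2$, consider

$$D=\mathbb I(u\le g(X)),\qquad Y=D\sum_{j=1}^{J-1}\mathbb I\big(e_j\le X_1+Z^\top\theta\big). \tag{8}$$

The errors are independent of $X$, $u$ is uniform on $(0,1)$, and $e_1\le\dots\le e_{J-1}$. Their joint law is otherwise unknown. Ordered choice with fixed cut points is the case $e_j=c_j+e$, and $J=2$ gives the model of EJL.

The pair $(D,Y)$ takes $J+1$ values. With $F_j(t,a):=P(e_j\le t,u\le a)$, equation (1) holds for

$$m=(1-a,\ a-F_1,\ F_1-F_2,\ \dots,\ F_{J-1})^\top. \tag{9}$$

In this section $\mathcal K\subset\mathbb R\times(0,1)$, and $\mathcal N_n$ contains only links that are generated by some error law.

### 3.1 The Minimax Rate

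Let the reference errors be

$$e_j=c_j+\mu(u)+\varepsilon,\qquad c_1<\dots<c_{J-1}, \tag{10}$$

where $\varepsilon$ is a nondegenerate centered normal variable independent of $u$, and $\mu$ is infinitely differentiable on $(0,1)$ with $\mu'\ne0$. Taking $\mu$ proportional to the normal quantile function gives the ordered probit model with selection and nonzero correlation.

**Theorem 3.1** *In model (8), let the reference errors satisfy (10), and let Assumptions 1 and 2 hold with $M$ sufficiently large. Let $X$ have no atoms, and let $E[\mathbb I(W_0\in\mathcal S)\operatorname{Var}(Z|W_0)]$ be non-singular. Then Assumption 3 holds for every $r\le\min\{\kappa,J\}$, and*

$$\mathcal R_n\asymp n^{-1/2}+w_n^{\min\{\kappa,J\}}.$$

*In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $w_n=O(n^{-1/(2\min\{\kappa,J\})})$.*

**Remark 3.1** *The design conditions hold, for example, when $X=(X_1,Z^\top,X_3)^\top$ is uniform on a unit cube, $g_0(X)=(1+X_3)/3$, and the closure of $\mathcal S$ lies in the interior of the support of $W_0$.*

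**Remark 3.2** *The lower bound is not caused by a failure of identification. Suppose the link is known and $F_1$ is strictly increasing in $t$, as it is in the proof. Then $g(X)=E[D|X]$ and $P(Y\ge1|X)$ determine $T(\theta)$, and hence $\theta$, whatever the function $g$.*

### 3.2 The Efficiency Bound for Binary Choice

Let $J=2$, let $F:=F_1$ be the reference distribution function, and define

$$v:=Y-F(W_0)-\partial_aF(W_0)\{D-g_0(X)\},\qquad\sigma^2(W_0):=E[v^2|X].$$

The weighted estimator of EJL has asymptotic variance $\Gamma_*^{-1}$. Writing the derivative of the index regression in its usual form $\partial_tF(W_0)Z^\perp$ (Ichimura, 1993), their matrix is

$$\Gamma_*=E\left[\frac{\{\partial_tF(W_0)\}^2}{\sigma^2(W_0)}\operatorname{Var}(Z|W_0)\right].$$

**Corollary 3.1** *In model (8) with $J=2$, let $F$ be infinitely differentiable with a positive density on $\mathbb R\times(0,1)$. Let Assumptions 1 and 5 hold, and let $\Gamma_*$ be non-singular. Then $\Gamma_1=\Gamma_*$, and $\Gamma_*^{-1}$ is the semiparametric efficiency bound for $\theta_0$. It is also the minimax variance in Theorem 2.3 if $\kappa\ge2$, $\sqrt nw_n\to\infty$, $\sqrt nw_n^2\to0$, and the density condition of that theorem holds.*

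The efficiency bound in the corollary follows from a standard tangent space calculation. Newey and Powell (1993) and Kim and Lee (2026) give the corresponding bound for a linear outcome equation.

## 4 Concluding Remarks

Under our rank conditions, each derivative of the link in the generated regressor relaxes the required first-step rate by the amount that EJL proposed, until the degrees of freedom of the outcome are exhausted. One consequence is that recoding an ordered outcome as binary can make root-$n$ estimation impossible for a given first-step accuracy.

Several restrictions remain. The estimator needs a known bound $w_n$ and an independent first step, and we have not studied its finite-sample performance. The number $\kappa+5$ of derivatives in the linear index is sufficient, and we do not claim that it is minimal. The lower bounds concern first steps of which only the accuracy is known. Better rates may be available when $g$ is also known to lie in a smoothness class.

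## Appendix A Main Proofs

We use two maximal inequalities, with outer expectations where needed. Both hold for every law of the observations.

* If a uniformly bounded class has sup-norm entropy $O(\epsilon^{-\nu})$ with $\nu<2$, then $E\sup_f|n^{-1}\sum_if_i-Ef|\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.2).
* If a uniformly bounded VC-subgraph class of bounded index satisfies $Ef^2\le\sigma^2\le1/2$, the same expectation is at most $C\{\sigma\sqrt{\log(1/\sigma)/n}+\log(1/\sigma)/n\}$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).

For Theorem 2.1 it suffices to argue along an arbitrary sequence $(\theta_n,m_n,g_n)\in\mathcal N_n$ with admissible $\widehat g$. Lemmas A.1–A.6 are stated for such a sequence, under Assumptions 1–4 and for large $n$. All orders are uniform over cells. Expectations integrate over a new observation with estimated quantities held fixed, and $E_A$ is the population version of $\mathbb E_A$.

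We repeatedly use the fact that the coefficients of a polynomial of bounded degree in local coordinates are bounded by a constant times its supremum on the cell. Also, by the Arzelà–Ascoli theorem, $\mathcal M^\kappa$ is precompact in the norm

$$\|m\|_*:=\|\partial_tm\|_\infty+\max_{0\le j\le k}\|\partial_a^jm\|_\infty .$$

Hence $\|m_n-m_0\|_*\to0$.

**Lemma A.1** *We have $\tau_H\asymp\Lambda^2H^r$, $h=o(H)$, $\tau_H=o(\tau_h)$, $\tau_h\to0$, $\tau_H=o(b)$ and $w_n+n^{-1/4}=o(b/\Lambda)$. Moreover,*

$$H^{-k}\tau_H\tau_h=o(h^r),\qquad\tau_H^2/b=o(h^r). \tag{A-1}$$

**Proof of Lemma A.1:** The first four claims follow from $H^{2r+1}b\asymp h^{2r}$ and $b\asymp h^{r/\ell}$. Put $d:=(2r+1)(r+5)$. Substitution gives

$$\frac{H^2}{bh}\asymp h^{(6r-5)/d},\qquad\frac{h^r}{Hb^2}\asymp h^{r(2r^2+5r-6)/d},$$

and both exponents are positive. The two quantities in (A-1), divided by $h^r$, have orders $\Lambda^4H/\sqrt{bh}$ and $\Lambda^4h^r/(Hb^2)$. This proves (A-1). Since $h\le b$, we also have $\tau_H/b\le C\Lambda^2H/\sqrt{bh}\to0$. Finally, $w_n+n^{-1/4}\le h+(\Lambda h^r)^{1/2}$, and $\min\{1,r/2\}>r/\ell$. *Q.E.D.*

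**Lemma A.2** *Let $\eta\in\{h,H\}$. The following hold uniformly over $A\in\mathcal A_\eta$ and $|\theta-\theta_0|\le2b/\Lambda$.*

*(i) The eigenvalues of $G_A:=E_A[p_Ap_A^\top]$ lie in $[1/C,C]$.*

*(ii) Let $B_A:=E_A[Zp_A^\top]G_A^{-1}$. Let $\dot Z:=Z-B_Ap_A(\widehat W(\theta))$ when $\widehat W(\theta)\in A$, and $\dot Z:=0$ when $\widehat W(\theta)\notin\mathcal S$. Then $B_A$ is bounded, and $\dot Z\to\mathbb I(W_0\in\mathcal S)Z^\perp$ in $L_2$.*

*(iii) For each fixed monomial $F$ in $(\xi_1,\xi_2,Z,R)$, we have $\mathbb E_A[F]-E_A[F]=o_P(\tau_\eta)$.*

**Proof of Lemma A.2:** In local coordinates, $\widehat W(\theta)-W_0=O(1/\Lambda+w_n/h)=o(1)$. The density of $W_0$ is bounded, so the events $\{\widehat W(\theta)\in A\}$ and $\{W_0\in A\}$ differ by an event of probability $o(b\eta)$. On either event, $p_A(\widehat W(\theta))-p_A(W_0)=o(1)$. Thus $G_A$ and $E_A[Zp_A^\top]$ are within $o(1)$ of their versions built from $W_0$. By Assumption 2, that version of $G_A$ lies between two positive multiples of the Gram matrix of the monomials on a unit square. This proves (i) and the bound on $B_A$.

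The same comparison reduces (ii) to the case $\widehat W(\theta)=W_0$. There, $B_Ap_A$ is the $L_2$ projection of $E[Z|W_0]$ on piecewise polynomials over $\mathcal S$. These projections are contractions. They converge on uniformly continuous functions, which are dense, so they converge on all of $L_2$.

For (iii), consider the functions $\mathbb I(\widehat W(\theta)\in A)F$. Their subgraphs are described by a bounded number of polynomial inequalities of bounded degree in $(X_1,Z,\widehat g(X),R)$ and the height. They therefore form a VC-subgraph class of bounded index. They are uniformly bounded and have second moment at most $Cb\eta$. The second maximal inequality bounds the expected largest error in (iii) by $C(x+x^2)$, where $x:=\{\Lambda/(nb\eta)\}^{1/2}$. By Assumption 4, $x\le\tau_\eta/\sqrt\Lambda$. *Q.E.D.*

For a cell $A$, let $A^+$ be the rectangle with the same center and width and twice the height.

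**Lemma A.3** *Let $A\in\mathcal A_\eta$ with $\eta\in\{h,H\}$.*

*(i) There is a polynomial $m_A$, of degree less than $\ell$ in $t$ and at most $k$ in $a$, such that $|\partial_{\xi_1}^i\partial_{\xi_2}^j(m_n-m_A)|\le C\eta^r$ on $A^+$ for $i\le1$ and $j\le k$.*

*(ii) There is a symmetric matrix polynomial $\Pi_A(t)$ of degree less than $\ell$ such that, for $(t,a)\in A^+$ and $y\in\mathbb R^{J+1}$,*

$$|(\mathrm{Id}-\Pi_A(t))\,m_n(t,a)|\le C\eta^r,\qquad|\Pi_A(t)y|\le C\max_{j\le k}|y^\top\partial_a^jm_n(t,a_A)|+Ch^r|y|.$$

**Proof of Lemma A.3:** Let $\mathcal T_t$ and $\mathcal T_a$ denote Taylor expansion at the center of $A$, to degrees $\ell-1$ and $k$ respectively. Put $m_A:=\mathcal T_a\mathcal T_tm_n$, so that

$$m_n-m_A=(m_n-\mathcal T_am_n)+\mathcal T_a(m_n-\mathcal T_tm_n).$$

The stated local derivatives of the two terms are $O(\eta^r)$ and $O(b^\ell)$, and $b^\ell\le h^r\le\eta^r$. This proves (i).

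Let $N(t)$ have columns $\partial_a^jm_n(t,a_A)$, $0\le j\le k$. Its smallest singular value is bounded away from zero, by Assumption 3 and $\|m_n-m_0\|_*\to0$. The projector $\Pi:=N(N^\top N)^{-1}N^\top$ therefore has $\ell$ bounded derivatives and satisfies $|\Pi y|\le C|N^\top y|$. Since $(\mathrm{Id}-\Pi)\mathcal T_am_n=0$, we have $|(\mathrm{Id}-\Pi)m_n|\le C\eta^r$ on $A^+$. Take $\Pi_A:=\mathcal T_t\Pi$, which is within $Ch^r$ of $\Pi$. *Q.E.D.*

**Lemma A.4** *We have $|\bar\theta-\theta_0|=O_P(w_n+n^{-1/4})$ and $\sup_{\mathcal S}|\bar q-q_k|=o_P(1)$.*

**Proof of Lemma A.4:** Approximating by polynomials in $t$ on cells of size $\epsilon^{1/6}\times\epsilon$ shows that $\mathcal M^\kappa$ has sup-norm entropy $O(\epsilon^{-7/6}\log(1/\epsilon))$. The criterion in Step 1 is thus uniformly within $O_P(n^{-1/2})$ of its expectation. Up to an additive constant, that expectation is $\|m(\widehat W(\theta))-E[R|X]\|_2^2$, which is $O(w_n^2)$ at $(\theta_n,m_n)$. The links are uniformly Lipschitz, so

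$$\|\bar m(T(\bar\theta),g_0(X))-m_n(W_0)\|_2=O_P(w_n+n^{-1/4}). \tag{A-2}$$

The map $(\theta,m)\mapsto\|m(T(\theta),g_0(X))-m_0(W_0)\|_2$ is continuous on the product of $\Theta$ and the $\|\cdot\|_*$-closure of $\mathcal M^\kappa$, which is compact. By Assumptions 1 and 2, it vanishes only if $\theta=\theta_0$ and $m=m_0$ near the closure of $\mathcal S$. Hence $\bar\theta\to_P\theta_0$, and the derivatives in $\|\cdot\|_*$ of $\bar m-m_0$ tend to zero in probability, uniformly on $\mathcal S$. Under Assumption 3, $q_k$ is a continuous function of these derivatives. This gives the second claim.

Now expand the function in (A-2) around $\theta_0$ and subtract its conditional mean given $W_0$, which cannot increase its norm. The left side of (A-2) is then seen to be at least

$$\big\|\partial_t\bar m(W_0)\,Z^{\perp\top}(\bar\theta-\theta_0)\big\|_2-C|\bar\theta-\theta_0|^2.$$

On $\mathcal S$ we have $|\partial_tm_0|^2\ge I_k/C$, and $\Gamma_k(\mathcal S)$ is non-singular. The last display is therefore at least $|\bar\theta-\theta_0|/C$ with probability tending to one. *Q.E.D.*

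Write $\delta:=\widetilde\theta-\theta_n$ and $\widetilde W:=(T(\widetilde\theta),g_n(X))$. If $\widehat W\in A$, then $\widetilde W\in A^+$. Taylor's theorem gives

$$E[R|X]=m_n(\widetilde W)-\partial_tm_n(\widetilde W)\,Z^\top\delta+O(|\delta|^2). \tag{A-3}$$

For $A\in\mathcal A_H$, let $\widehat q_A(t)$ be the polynomial that equals $\widehat q$ on $A$.

**Lemma A.5** *Step 2 is feasible with probability tending to one, $\sup_{\mathcal S}|\widehat q-q_k|=o_P(1)$, and $|\delta|=O_P(\tau_H)$. For $A\in\mathcal A_H$, uniformly on $A^+$,*

$$\widehat q_A^\top\partial_a^jm_n=O_P(\tau_HH^{-j})\quad(0\le j\le k),\qquad\partial_t(\widehat q_A^\top m_n)=O_P(\tau_H/b). \tag{A-4}$$

**Proof of Lemma A.5:** By Lemmas A.1 and A.4, with probability tending to one $\theta_n$ is a candidate in Step 2, and every candidate satisfies $|\theta-\theta_0|\le2b/\Lambda$. On $A\in\mathcal A_H$ define

$$q^\circ(t):=(\mathrm{Id}-\Pi_A(t))\,q_k(t_A,a_A).$$

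By (3), the second bound of Lemma A.3(ii) and uniform continuity, $q^\circ-q_k\to0$ uniformly. By the first bound, $q^{\circ\top}m_n=O(H^r)=o(\tau_H)$ on $A^+$. Lemma A.2(iii) then shows that $(\theta_n,q^\circ)$ satisfies (5) with probability tending to one. The minimum in Step 2 is thus $o_P(1)$, so $\widehat q-q_k\to_P0$ uniformly. In particular $\widehat q$ is bounded. Another use of Lemma A.2(iii) gives

$$E_A\big[(p_A^\top,Z^\top)^\top\,\widehat q^\top R\big]=O_P(\tau_H). \tag{A-5}$$

Write the polynomial $\widehat q_A^\top m_A$ as $\beta_A^\top p_A$, and let $I_A:=I_k(t_A,a_A)$. On $\{\widehat W\in A\}$ we have $p_A(\widetilde W)-p_A(\widehat W)=o(1)$ and $\widehat q_A^\top\partial_tm_n(\widetilde W)=I_A+o_P(1)$. By (A-3) and Lemma A.3(i), on that event

$$\widehat q^\top E[R|X]=\beta_A^\top p_A(\widehat W)-I_AZ^\top\delta+O_P(H^r)+o_P(|\beta_A|+|\delta|).$$

Insert this in (A-5). The first block of equations and Lemma A.2(i) give $|\beta_A|=O_P(\tau_H+|\delta|)$. Next subtract $B_A$ times the first block from the second. Since $E_A[\dot Zp_A^\top]=0$, this gives

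$$I_A\,E_A[\dot ZZ^\top]\,\delta=O_P(\tau_H)+o_P(|\delta|).$$

Multiply by $bH$ and sum over $A$. By Lemma A.2(ii), the matrix on the left converges to $\Gamma_k(\mathcal S)$. Hence $|\delta|=O_P(\tau_H)$, and then $|\beta_A|=O_P(\tau_H)$.

By Lemma A.3(i), the derivatives $\partial_{\xi_1}^i\partial_{\xi_2}^j(\widehat q_A^\top m_n)$ with $i\le1$ and $j\le k$ are therefore $O_P(\tau_H)$ on $A^+$. Since $\widehat q_A$ does not depend on $a$, rescaling gives (A-4). *Q.E.D.*

**Lemma A.6** *With probability tending to one, Step 3 is feasible and $|\widehat\phi|\le C$. Moreover, $\|\widehat\phi-\mathbb I(W_0\in\mathcal S)Z^\perp\|_2=o_P(1)$, and*

$$E_A[\widehat\phi\,\xi_1^i\,R^\top]=O_P(\tau_h)\quad\text{for }A\in\mathcal A_h,\ 0\le i\le2\ell. \tag{A-6}$$

**Proof of Lemma A.6:** The matrix $E_A[p_A(\widehat W)p_A(\widetilde W)^\top]$ equals $G_A+O(w_n/h)$, so it has a bounded inverse. The instrumental variables equation

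$$E_A\big[\{Z-B\,p_A(\widehat W)\}\,p_A(\widetilde W)^\top\big]=0$$

thus has a solution $B_A^\circ=B_A+O(w_n/h)$.

The points $\widehat W$ and $\widetilde W$ have the same first coordinate. For $i\le2\ell$, each entry of $\xi_1^im_A(\widetilde W)$ is therefore a linear combination of the entries of $p_A(\widetilde W)$. By (A-3) and Lemma A.3(i),

$$E_A\big[(Z-B_A^\circ p_A)\,\xi_1^i\,R^\top\big]=O(h^r+|\delta|)=o_P(\tau_h).$$

By Lemma A.2(iii), $B_A^\circ$ satisfies (6) in every cell with probability tending to one. The sample least squares matrix in Step 3 is $B_A+o_P(1)$, so $\widehat B_A=B_A+o_P(1)$ as well. The remaining claims follow from Lemma A.2(ii), (6) and Lemma A.2(iii). *Q.E.D.*

**Proof of Theorem 2.1:** We first compute the mean of the summands in Step 4, given the first half of the sample. On each $A\in\mathcal A_h$ put $c:=\Pi_A\widehat q$. The partition $\mathcal A_h$ refines $\mathcal A_H$, so $c$ is a polynomial in $t$ of degree less than $2\ell$ on $A$. Lemma A.3(ii) and (A-4) give $\|c\|_\infty=O_P(\tau_HH^{-k})$. Hence, by (A-6) and (A-1),

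$$E[\widehat\phi\,c^\top R]=\sum_{A\in\mathcal A_h}bh\,E_A[\widehat\phi\,c^\top R]=O_P(H^{-k}\tau_H\tau_h)=o_P(h^r).$$

By Lemma A.3(ii), the remaining part satisfies $(\widehat q-c)^\top m_n(\widetilde W)=O_P(h^r)$. By Lemma A.1, both $\|c\|_\infty|\delta|$ and $|\delta|^2$ are $o_P(h^r)$. Using (A-3), we obtain

$$E[\widehat\phi\,\widehat q^\top R]=-\widetilde\Gamma\delta+O_P(h^r),\qquad\widetilde\Gamma:=E\big[\widehat\phi\,\{\widehat q^\top\partial_tm_n(\widetilde W)\}\,Z^\top\big]. \tag{A-7}$$

Lemmas A.5 and A.6 and (3) give $\widetilde\Gamma\to_P\Gamma_k(\mathcal S)$.

Next, $|\partial_t\widehat q|=O_P(1/b)$. By (A-3) and the second part of (A-4),

$$\partial_t\widehat q^\top E[R|X]=-\widehat q^\top\partial_tm_n(\widetilde W)+O_P(\tau_H/b).$$

The sampling error of $\widehat\Gamma$ is $O_P(n^{-1/2}/b)$, and $n^{-1/2}=O(\tau_H)$. Thus $\widehat\Gamma-\widetilde\Gamma=O_P(\tau_H/b)=o_P(1)$. By (A-1),

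$$(\widehat\Gamma-\widetilde\Gamma)\delta=O_P(\tau_H^2/b)=o_P(h^r). \tag{A-8}$$

Finally, Lemmas A.5 and A.6 give $\|\widehat\phi\,\widehat q^\top R-\psi\|_2=o_P(1)$. By Chebyshev's inequality, conditionally on the first half, the centered average of $\widehat\phi\,\widehat q^\top R$ over the second half equals that of $\psi$ up to $o_P(n^{-1/2})$. Together with (A-7) and (A-8), this yields

$$\widehat\theta^{(1)}-\theta_n=\Gamma_k(\mathcal S)^{-1}\frac1{n_2}\sum_{i>n_1}(\psi_i-E\psi_i)+o_P(n^{-1/2})+O_P(h^r).$$

Averaging over the two halves proves the expansion. The $\psi_i$ are bounded, and by (3) their variance tends to $\Gamma_k(\mathcal S)$, so the Lindeberg–Feller theorem applies. If $\sqrt nw_n^r\to0$, a suitable bandwidth is given by $\sqrt nh^r\asymp\max\{(\sqrt nw_n^r)^{1/2},(\log n)^{-1/2}\}$. *Q.E.D.*

In the lower bounds we always take $\widehat g=g_0$, which is admissible throughout $\mathcal N_n$. The next lemma is a standard mixing device.

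**Lemma A.7** *Let $X$ have no atoms, and let $(\theta,m,g_0)\in\mathcal N_n$. Let $a_j(x)$ be finitely many measurable functions within $w_n$ of $g_0(x)$, with measurable probabilities $\pi_j(x)$. Let $Q$ be the law of $(R,X)$ for which*

$$E[R|X]=\sum_j\pi_j(X)\,m(T(\theta),a_j(X)).$$

*Then, for every bounded function $f$ of the sample, $\sup_{g:\|g-g_0\|_\infty\le w_n}E_{\theta,m,g}f\ge E_{Q^n}f$.*

**Proof of Lemma A.7:** Partition the range of $X$ into $N$ sets of probability $1/N$, and attach an independent uniform variable to each set. Let $g(x):=a_j(x)$ when the variable attached to the set containing $x$ lies in $(\sum_{i<j}\pi_i(x),\sum_{i\le j}\pi_i(x)]$. If the $n$ sampled covariate values fall in distinct sets, the conditional law of the outcomes, averaged over $g$, is the one under $Q^n$. The complementary event has probability at most $n^2/N$. Let $N\to\infty$. *Q.E.D.*

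**Lemma A.8** *Let Assumption 5 and (7) hold. For all sufficiently small $c,\omega>0$ the following is true, provided all arguments lie in $\mathcal K$. If $|t'-t|\le c\,\omega^J$ and $|a'-a|\le c\,\omega$, then*

$$\frac1{J+1}\sum_{j=0}^Jm_0(t,a+j\omega)=\sum_{j=0}^J\pi_j\,m_0(t',a'+j\omega)$$

*for a probability vector $\pi$ that is continuous in $(t,a,t',a')$.*

**Proof of Lemma A.8:** Let $N$ have columns $\omega^i\partial_a^im_0(t',a')/i!$, $0\le i\le J$. By (7), $|N^{-1}|\le C\omega^{-J}$. With $y_j:=(1,j,\dots,j^J)^\top$, Taylor's theorem gives

$$N^{-1}m_0(t',a'+j\omega)=y_j+O(\omega),\qquad N^{-1}m_0(t,a+j\omega)=y_j+O(c+\omega).$$

The Vandermonde matrix $(y_0,\dots,y_J)$ is invertible. The linear equation in the lemma thus has a unique solution, with $\pi_j=1/(J+1)+O(c+\omega)>0$. Summing the coordinates of the equation gives $\sum_j\pi_j=1$. *Q.E.D.*

**Proof of Theorem 2.2:** *Upper bound.* Let $\rho_n:=n^{-1/2}+w_n^r$, and suppose that $K_n:=\mathcal R_n/\rho_n\to\infty$ along a subsequence. Choose $h$ with $h^r\asymp\rho_n\min\{K_n^{1/2},\rho_n^{-1/2}\}$. Assumption 4 holds along the subsequence. Theorem 2.1 then gives an error that is uniformly $O_P(h^r)=o_P(\mathcal R_n)$, contradicting the definition of $\mathcal R_n$.

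*Lower bound.* Consider two laws as in Lemma A.7, with coefficients $\theta_0$ and $\theta_1$, whose $n$-fold products are within total variation distance $1/3$. Under at least one of them, any estimator errs by more than $|\theta_1-\theta_0|/3$ with probability at least $1/3$. By Lemma A.7, $\mathcal R_n\ge|\theta_1-\theta_0|/3$. We give three such pairs. Within each pair the link is the same, so revealing it does not help.

Fix a vector $\iota\ne0$ with $|\iota|\le1$ such that $z:=\iota^\top Z$ satisfies $|z|\le1$. Write $T_0:=T(\theta_0)$ and $\omega:=w_n/(J+2)$, and let $c\le1/4$ be a small positive constant.

(a) Use $m_0$ and $g_0$ under both laws, and take $\theta_1:=\theta_0+cn^{-1/2}\iota$. The outcome probabilities are bounded away from zero and differ by $O(cn^{-1/2})$. The Kullback–Leibler divergence between the products is thus $O(c^2)$, which gives $\mathcal R_n\ge n^{-1/2}/C$.

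(b) Use $m_0$ under both laws, and take $\theta_1:=\theta_0+c\,\omega^J\iota$ and $a_j:=g_0+j\omega$ for $0\le j\le J$. Under $\theta_0$ use equal probabilities. Under $\theta_1$ use those of Lemma A.8 with $t=T_0$, $t'=T(\theta_1)$ and $a=a'=g_0(X)$. The two laws coincide, so $\mathcal R_n\ge w_n^J/C$.

(c) Let $\chi$ be an infinitely differentiable function of period one with $\chi(x)=x$ for $|x|\le1/4$. Under both laws use

$$m_\omega(t,a):=m_0\big(t+c\,\omega^\kappa\chi(a/\omega),\,a\big).$$

By the chain rule, $\partial_t^i\partial_a^j(m_\omega-m_0)=O(c\,\omega^{\kappa-j})$ for $i\le\kappa+5$ and $j\le\kappa$. For small $c$, Assumption 5 gives $m_\omega\in\mathcal M^\kappa$ and $\|m_\omega-m_0\|_\infty\le w_n$.

Let $\bar a(x)$ be the multiple of $\omega$ nearest to $g_0(x)$. Under $\theta_0$ use $a_j:=\bar a+j\omega$ with equal probabilities. Under $\theta_1:=\theta_0+c^2\omega^\kappa\iota$ use $a_j':=\bar a+(j-cz)\omega$. All these values are within $w_n$ of $g_0$. Since $\chi(a_j/\omega)=0$ and $\chi(a_j'/\omega)=-cz$,

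$$m_\omega(T_0,a_j)=m_0(T_0,a_j),\qquad m_\omega(T(\theta_1),a_j')=m_0(T_0,a_j').$$

Lemma A.8, with $t=t'=T_0$, $a=\bar a$ and $a'=\bar a-cz\omega$, supplies probabilities for the $a_j'$ that make the two laws coincide. Hence $\mathcal R_n\ge w_n^\kappa/C$. *Q.E.D.*

**Proof of Theorem 2.3:** The derivatives of $m_0$ have entries summing to zero, so they are orthogonal to $m_0$ in the inner product that defines $s_k$. Thus $s_k=\partial_tm_0-\sum_{i=1}^k\lambda_i\partial_a^im_0$ for bounded functions $\lambda_i$.

Put $\omega:=w_n/(k+1)$ and $a_j:=g_0+j\omega$ for $0\le j\le k$. Choose constants $d_{ij}$ such that $\sum_{j=0}^kd_{ij}j^l=i!\,\mathbb I(l=i)$ for $0\le l\le k$ and $1\le i\le k$. Then $\sum_jd_{ij}=0$ and

$$\omega^{-i}\sum_{j=0}^kd_{ij}\,m_0(T(\theta_0),a_j)=\partial_a^im_0(W_0)+O(\omega).$$

Let $\varrho(t,a)$ be a smooth, compactly supported function with the dimension of $Z$, and put $\zeta:=Z-\varrho(W_0)$. For fixed $y$ and $\delta:=y/\sqrt n$, apply Lemma A.7 with coefficient $\theta_0+\delta$ and

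$$m_\delta(t,a):=m_0(t-\delta^\top\varrho(t,a),a),\qquad\pi_j:=\frac1{k+1}-\delta^\top\zeta\sum_{i=1}^k\lambda_i(W_0)\,d_{ij}\,\omega^{-i}.$$

For large $n$ these parameters belong to $\mathcal N_n$. The $\pi_j$ are probabilities, because $|\delta|\omega^{-k}\to0$. The resulting outcome probabilities $P_\delta(X)$ satisfy, uniformly in $X$,

$$P_\delta(X)=P_0(X)+s_k(W_0)\,\zeta^\top\delta+o(n^{-1/2}),\qquad P_0(X)=m_0(W_0)+o(1).$$

The likelihood ratio of one observation thus has mean one and equals $1+\delta^\top\zeta\,q_k(W_0)^\top R+o(n^{-1/2})$ uniformly. Expanding its logarithm shows that the product laws are locally asymptotically normal, with information $\Gamma_\varrho:=E[I_k(W_0)\zeta\zeta^\top]\ge\Gamma_k$.

In such a family, the limiting worst-case risk of every estimator sequence is at least $E\mathcal L(N(0,\Gamma_\varrho^{-1}))$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Lemma A.7 transfers this bound to $\mathcal N_n$. Letting $\varrho(W_0)\to E[Z|W_0]$ in $L_2$ gives the first claim.

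Under the additional conditions, there are sets $\mathcal S$ satisfying Assumption 2 with $P(W_0\in\mathcal S)$ arbitrarily close to one. Then $\Gamma_k(\mathcal S)$ is arbitrarily close to $\Gamma_k$. Theorem 2.1 with $r=k+1$ gives the reverse inequality for the upper limit. *Q.E.D.*

**Proof of Theorem 3.1:** Under (10), $m_0$ is infinitely differentiable with positive entries on $\mathbb R\times(0,1)$, so Assumption 5 holds for large $M$. By (9), vectors $q\in\mathbb R^{J+1}$ correspond one-to-one to coefficients in

$$q^\top m_0=\beta_{-1}+\beta_0a+\sum_{j=1}^{J-1}\beta_jF_j .$$

Fix $(t,a)$, let $\varphi$ be the density of $\varepsilon$, and put $G(y):=\sum_{j=1}^{J-1}\beta_j\varphi(t-c_j-y)$. Then

$$q^\top\partial_a^2m_0=-\mu'(a)\,G(\mu(a)),\qquad q^\top\partial_tm_0=\int_0^aG(\mu(u))\,du .$$

The function $G$ is a positive function times a linear combination of $J-1$ distinct exponentials. By Rolle's theorem and induction, it has at most $J-2$ real zeros counted with multiplicity, unless $\beta_1=\dots=\beta_{J-1}=0$. In that exceptional case, $q^\top m_0=q^\top\partial_am_0=0$ forces $q=0$.

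Suppose $q^\top\partial_a^im_0=0$ at $(t,a)$ for all $0\le i\le J$. Then $G$ has a zero of multiplicity at least $J-1$ at $\mu(a)$, so $q=0$. This proves (7).

Now take $q\ne0$ with $q^\top\partial_a^im_0=0$ for $0\le i\le J-1$. Then $G$ vanishes to order $J-2$ at $\mu(a)$, so it has no other zero. As $\mu$ is strictly monotone, $G(\mu(u))$ has a constant nonzero sign on $(0,a)$, and $q^\top\partial_tm_0\ne0$. Hence $\partial_tm_0$ lies outside the span of $m_0,\dots,\partial_a^{J-1}m_0$. Thus $I_k>0$ everywhere for $k\le J-1$, which verifies Assumption 3.

It remains to check that the link $m_\omega$ in the proof of Theorem 2.2 is generated by an error law. Let $a_-$ be the lower edge of $\mathcal K$. For a link of the form (9), suppose that each of the families

$$\{\partial_aF_j(\cdot,a)\}_j,\qquad\{F_j(\cdot,a_-)/a_-\}_j$$

takes values in $(0,1)$, is strictly decreasing in $j$, and has positive $t$-derivatives on $\mathcal K$. Extend these functions to ordered distribution functions on $\mathbb R$. Use the first family as the conditional laws of the $e_j$ given $u=a$, and the second for $u<a_-$. Any ordered laws will do above the upper edge of $\mathcal K$. A common quantile transform then gives ordered errors that reproduce the $F_j$ on $\mathcal K$.

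These strict inequalities hold at $m_0$. They persist under small uniform changes in $F_j$, $\partial_tF_j$, $\partial_aF_j$ and $\partial_t\partial_aF_j$. They therefore hold for $m_\omega$ when $c$ is small, and the proof of Theorem 2.2 applies within model (8). *Q.E.D.*

**Proof of Corollary 3.1:** By (9), $m_0$ and $\partial_am_0$ are linearly independent. The vectors orthogonal to both form a line in $\mathbb R^3$, spanned by the $q$ for which $q^\top R=v$. This $q$ satisfies $q^\top\partial_tm_0=\partial_tF$. By (3), $q_1^\top R=v\,\partial_tF/\sigma^2$ and $I_1=(\partial_tF)^2/\sigma^2$. Hence $\Gamma_1=\Gamma_*$.

The last two paragraphs of the preceding proof show that the links $m_\delta$ belong to model (8) for small $\delta$. Theorem 2.3 therefore applies within that model.

A perturbation $\dot P(X)$ of the outcome probabilities has score $\dot P(X)^\top\operatorname{diag}(m_0)^{-1}R$. Its covariance with $\psi^*:=Z^\perp q_1(W_0)^\top R$ is $E[Z^\perp q_1^\top\dot P]$. This vanishes for perturbations of the link, which are functions of $W_0$. By (3), it also vanishes for perturbations of $g$. Since $E[\psi^*|X]=0$, scores for the law of $X$ are orthogonal to $\psi^*$ as well.

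For each coordinate $Z_l$, the score for $\theta_l$ minus $\psi_l^*$ corresponds to the perturbation

$$Z_l\,\partial_tm_0-Z_l^\perp s_1=E[Z_l|W_0]\,\partial_tm_0+\lambda_1Z_l^\perp\,\partial_am_0 .$$

The first term is an $L_2$ limit of directions generated by the links $m_\delta$, and the second is a perturbation of $g$. Thus $\psi^*$ is the efficient score, and its variance is $\Gamma_*$. *Q.E.D.*

## Appendix B Two Further Applications

### B1 A Binary Endogenous Regressor

Let $D$ be as in (8), and let $Y=\mathbb I(e\le T(\theta)+\alpha D)$ be observed for everyone. The outcome $(D,Y)$ has four values, so $J=3$. The coefficient $\alpha$ is absorbed in the link.

At the reference point, let $\alpha\ne0$ and $e=\mu(u)+\varepsilon$ as in (10), and keep the design conditions of Theorem 3.1. Write $q^\top m_0$ as a combination of $1$, $a$, $P(Y=D=1|X)$ and $P(Y=1,D=0|X)$, with last two coefficients $\beta_1$ and $\beta_2$. Then

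$$q^\top\partial_a^2m_0=-\mu'(a)\{\beta_1\varphi(t+\alpha-\mu(a))-\beta_2\varphi(t-\mu(a))\},$$

$$q^\top\partial_tm_0=\beta_1\int_0^a\varphi(t+\alpha-\mu(u))\,du+\beta_2\int_a^1\varphi(t-\mu(u))\,du .$$

If $(\beta_1,\beta_2)\ne0$, the first expression has no double zero in $a$, which gives (7). If it vanishes at a point, $\beta_1$ and $\beta_2$ have the same sign, so the second expression is nonzero and $I_2>0$. For $\kappa\ge3$, the lower bound needs only pairs (a) and (b), which leave the link unchanged. The minimax rate for $\theta$ is therefore $n^{-1/2}+w_n^3$. Observing the outcome of those with $D=0$ moves the threshold from $n^{-1/4}$ to $n^{-1/6}$.

### B2 A Control Function

Consider the model of Blundell and Powell (2004) and Rothe (2009),

$$Y=\mathbb I(e\le X_1+Z_1^\top\beta+\alpha X^e),\qquad X^e=g(X)+V,$$

under the assumption that $(e,V)$ is independent of $X$ and has a positive density. Put $K(s,v):=f_V(v)P(e\le s|V=v)$, where $f_V$ is the density of $V$. Assume that $f_V^{(j)}$ and $\partial_s^i\partial_v^jK$ are continuous and bounded by $C/(1+v^2)$ for $i\le\kappa+5$ and $j\le\kappa$.

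Draw an independent uniform variable $U$ and add it to the covariates. Set $Z:=(Z_1^\top,-U)^\top$ and $\theta:=(\beta^\top,\alpha)^\top$. Replace $g$ and $\widehat g$ by $g+U$ and $\widehat g+U$, which leaves $w_n$ unchanged. Let the outcome record $Y$ and the member of a finite partition of $\mathbb R$ into intervals $\mathcal I_l$ that contains $X^e+U$. Then (1) holds with a link in $\mathcal M^\kappa$ for large $M$, because

$$P(Y=1,\ X^e+U\in\mathcal I_l\,|\,X,U)=\int_{\mathcal I_l}K(t+\alpha y,\,y-a)\,dy,\qquad P(X^e+U\in\mathcal I_l\,|\,X,U)=\int_{\mathcal I_l}f_V(y-a)\,dy,$$

where $t=X_1+Z^\top\theta$ and $a=g(X)+U$.

The functions $f_V,\dots,f_V^{(\kappa-1)}$ are linearly independent, since no nonzero solution of a linear differential equation with constant coefficients is integrable on $\mathbb R$. For each $a$ and each unit coefficient vector, the corresponding combination therefore has a nonzero integral over some interval. By compactness, one finite partition makes the interval probabilities and their first $\kappa-1$ derivatives in $a$ linearly independent throughout $\mathcal K$.

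For this partition, $m_0,\dots,\partial_a^{\kappa-1}m_0$ are linearly independent. If $\partial_tm_0$ were a combination of them, summing over $Y$ would show that all coefficients vanish, because the interval probabilities do not depend on $t$. This is impossible, since $\partial_sK$ is the positive joint density. Hence $I_{\kappa-1}>0$.

Suppose that Assumptions 1 and 2 hold for the enlarged covariates and that $E[\mathbb I(W_0\in\mathcal S)\operatorname{Var}(Z|W_0)]$ is non-singular. Then Theorem 2.1 applies with $r=\kappa$. In this model, for every $\kappa$, the rate $w_n=o(n^{-1/(2\kappa)})$ suffices for root-$n$ asymptotically normal estimation of both $\beta$ and $\alpha$.
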